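\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
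\newcommand{\cK}{\mathcal{K}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ewc}{\mathrm{Err}_{\mathrm{wc}}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Strategic Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Institutions whose prediction models are being gamed seldom rebuild them. They drop some features, constrain some coefficients, and rerun the same regression. We determine how much accuracy this can cost, in the strategic regression model of Kaur et al.\ (2026). Our main result is that, when manipulation costs are known only through a bound, a \emph{lottery over ordinary least squares fits} is minimax optimal up to a constant among \emph{all} predictors, including nonlinear and randomized ones. For Gaussian features the constant is at most $20$, whatever the dimension, the correlations and the costs. For separable costs, the lottery only drops features. A single published model cannot achieve this. Relative to the best linear rule without an intercept, the worst-case ratio of the best feature set and ridge level lies between $\beta^2$ and $\beta^2+4$, where the integer $\beta$ bounds the redundancy of the features. We also settle the approximability of the design problem for separable costs: with $d$ features, a randomized polynomial-time algorithm has ratio $(1+o(1))d^2$, and ratio $(1-\eps)d^2$ is NP-hard.
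\end{abstract}

\section{Introduction}
\label{sec:intro}

When payments are computed from reported data, the organizations that report the data have a reason to distort them. Medicare Advantage is a leading example. Insurers are paid according to a regression on the diagnoses of their enrollees, and they respond by recording more diagnoses. The theory of strategic classification \citep{hardt2016} advises the payer to design a new predictor that anticipates this response. The payer has instead kept its regression, removed some diagnoses from it, and forced others to share a coefficient.

\citet{kaur2026} made these \emph{coarse policy levers} an object of theory. They analyze feature selection combined with ridge regression and identify two losses. One is an irreducible gap, which arises because the regression has no intercept correction. The other depends on the chosen features, and their bound on it grows with the heterogeneity of the manipulation costs. They give a heuristic for choosing the features, and they show in two examples that the levers can beat an intercept correction when costs are uncertain. They leave robust design, richer costs and heterogeneous organizations open.

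Their bound certifies a good feature set when one is at hand. It does not say whether one exists, whether it can be found, or how it compares with a predictor that is not linear at all. An institution deciding whether to keep its pipeline needs all three answers:
\begin{center}
\emph{How much can be lost by only selecting features, compared with the best possible redesign?}
\end{center}

\subsection{Our contributions}

We measure every loss in units of the irreducible gap of \citet{kaur2026}, denoted $\Gamma$. This summary is for separable costs. The upper bounds hold for every quadratic cost, once dropping a feature is generalized to constraining the coefficients (Section~\ref{sec:levers}).

\paragraph{Theoretical results.}
First, under cost uncertainty no redesign can remove more than a constant fraction of the irreducible gap. Every predictor, however nonlinear or randomized, has worst-case excess error at least $\Gamma/(4+J)$, where $J$ is the standardized Fisher information of the features (Theorem~\ref{thm:lower}). For Gaussian features, $J=1$.

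Second, feature selection matches this bound up to a constant if the feature set is drawn at random after the reports are filed. An explicit lottery over least squares fits has worst-case excess error at most $4\Gamma$, with no assumption on correlations or on the spread of the costs (Theorem~\ref{thm:lottery}). A constant factor persists under non-quadratic costs that vary across organizations and individuals (Proposition~\ref{prop:general}).

Third, we find the worst-case price of publishing a single model, up to an additive constant. If the redundancy of the features is at most an integer $\beta$, some feature set has excess error below $(\beta^2+4)\Gamma$ without regularization. No factor below $\beta^2$ can be guaranteed, even with optimally tuned ridge (Theorem~\ref{thm:published}).

\paragraph{Policy implications.}
Heterogeneous costs cause a large relative loss only when the features are also redundant. When both occur, randomizing the feature set repairs a failure that no ridge level can repair (Section~\ref{sec:implications}).

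\paragraph{Algorithmic results.}
Keeping the best of a few draws from the lottery gives, to our knowledge, the first approximation guarantee for the design problem of \citet{kaur2026}. Its worst-case ratio is $(1+o(1))d^2$. Improving even the leading constant is NP-hard (Theorem~\ref{thm:compute}).

\subsection{Related work}

\paragraph{Strategic classification.}
Linear rules with quadratic manipulation costs are studied by \citet{shavit2020}, \citet{bjorkegren2020}, \citet{frankel2022} and \citet{ball2025}. Frankel and Kartik note that linearity is in general a restriction, and \citet{lam2026} shows that a nonlinear cap is optimal when some agents manipulate for free. Theorem~\ref{thm:lower} limits what nonlinearity can gain in our minimax setting: at most a factor $2$ for Gaussian features. Our description of manipulation by elementary actions follows \citet{kleinberg2020}.

\paragraph{Randomized rules.}
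It is known that randomization can deter gaming \citep{ederer2018,braverman2020,geary2025}, and we use the same timing as those papers. They ask when a random rule beats the deterministic ones. Our lottery serves a different purpose. It lets a restricted pipeline reproduce the incentives of a rule that the pipeline cannot fit.

\paragraph{Subset selection and determinantal sampling.}
That ridge regression is a weighted average of subset regressions goes back to \citet{leamer1976}; see \citet{mutny2020} for the determinantal form. The identity \eqref{eq:minors} on which we build is a version of the mean projection theorem for minors of \citet{kassel2022a,kassel2022b}. Known formulas for the total variance of such estimators carry a factor of the dimension \citep{ermakov1960,derezinski2018}. We avoid that factor by bounding the variance one direction at a time. For orthogonal designs, \citet{dhillon2013} show that truncation is within a factor $4$ of ridge in statistical risk. Our redundancy parameter is a reversed form of the submodularity ratio of \citet{das2011}. Hardness results for sparse regression \citep{natarajan1995,foster2015} rest on a cardinality constraint, which our problem does not need.

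\section{Model and Preliminaries}
\label{sec:model}

We use the model of \citet{kaur2026}, with a larger class of predictors. The features $X\in\R^d$ and outcome $Y$ are centered and square integrable, and $\Sigma:=\E[XX^\top]\succ0$. Let $\theta^*:=\Sigma^{-1}\E[XY]$ and $\sigma^2:=\E[(Y-\theta^{*\top}X)^2]$. We exclude the trivial case $\theta^*=0$.

A \emph{predictor} $F$ is a measurable function of a report $x\in\R^d$ and an independent random seed, whose mean over the seed, $f(x):=\E[F(x)]$, is finite for every $x$. The decision maker announces $F$, the organization reports, and then the seed is drawn.

\paragraph{Organization's best response.}
An organization with inverse-cost matrix $K'\succeq0$ may replace $x$ by $x+a$ at cost $C_{K'}(a):=\frac12a^\top (K')^{+}a$. The cost is infinite outside the range of $K'$, so $K'=0$ describes an honest organization. It chooses
\[
a_{K'}(x)\in\argmax_{a\in\R^d}\;\{f(x+a)-C_{K'}(a)\}.
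\]
We consider predictors for which a measurable best response exists, and ties may be broken in any way. If $f(x)=\theta^\top x+b$, then $a_{K'}(x)=K'\theta$.

\paragraph{Decision maker's objective.}
The \emph{excess error} of $F$ is
\[
\Err(F;K'):=\E\big[(F(X+a_{K'}(X))-\theta^{*\top}X)^2\big].
\]
This equals the strategic mean squared error minus $\sigma^2$ for every lottery over affine rules. It does so for every predictor when $\E[Y\mid X]=\theta^{*\top}X$.

The decision maker knows a bound $K=H^{-1}\succ0$ on the ease of manipulation, and the true matrix lies in $\cK:=\{K':0\preceq K'\preceq K\}$. Our benchmark is the minimax error over all predictors:
\[
\Ewc(F):=\sup_{K'\in\cK}\Err(F;K'),\qquad \cM:=\inf_F\Ewc(F).
\]
Some uncertainty is needed for a multiplicative comparison, because an intercept removes the whole excess error when $K'$ is known.

For a linear rule without an intercept, write
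\[
P(\theta):=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*),\qquad q(\theta):=\theta^\top K\theta,\qquad \cE(\theta):=P(\theta)+q(\theta)^2 .
\]
Then $\cE(\theta)$ is both its excess error at $K$ and its worst-case excess error. The irreducible gap $\widetilde{\mathrm{OPT}}-\mathrm{OPT}$ of \citet{kaur2026} is
\[
\Gamma:=\min_{\theta}\cE(\theta)>0.
\]
We write $\bar\theta$ for the minimizer and $\bar\alpha:=2q(\bar\theta)$.

\subsection{Policy levers: Dropping features and constraining coefficients}
\label{sec:levers}

Fix a decomposition
\[
K=\sum_{e=1}^m k_e\,w_ew_e^\top,\qquad k_e>0.
\]
Each \emph{channel} $e$ is an elementary manipulation that moves the report along $w_e$, with ease $k_e$. The decision maker \emph{closes} a channel by imposing $w_e^\top\theta=0$ in the regression. Closing a set $\sR\subseteq[m]$ gives the constrained least squares fit and its predictive loss,
\[
\theta(\sR):=\argmin\{P(\theta):w_e^\top\theta=0\text{ for all }e\in\sR\},\qquad L(\sR):=P(\theta(\sR)).
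\]

\paragraph{Feature selection.}
Costs are \emph{separable} if $K=\diag(k_1,\dots,k_d)$. We then take the coordinate vectors $\mathbf e_i$ as channels, and $\theta(\sR)$ is ordinary least squares on the features $\sS=[d]\setminus\sR$. \citet{kaur2026} also allow a ridge penalty. Their estimator $\theta^{\OR}(\sS,\lambda)$ minimizes $P(\theta)+\lambda\|\theta\|^2$ over vectors supported on $\sS$, and their design problem, without a budget on $|\sS|$, has value
\[
\cC:=\min_{\sS\subseteq[d],\ \lambda\ge0}\cE(\theta^{\OR}(\sS,\lambda))\ \ge\ \Gamma .
\]

\paragraph{Tying coefficients.}
Recoding a mild diagnosis $i$ as a severe diagnosis $j$ is the channel $\mathbf e_j-\mathbf e_i$. Closing it imposes $\theta_i=\theta_j$. Dropping and tying together cover every diagonally dominant $K$ with nonpositive off-diagonal entries.

\paragraph{The determinantal lottery.}
Let $W$ have columns $\sqrt{k_e}\,w_e$. For $\alpha>0$, the lottery $F_\alpha$ predicts $\theta(\sR)^\top x$, where $\sR$ is drawn from
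\begin{equation}
\label{eq:lottery}
\Pr\nolimits_\alpha(\sR)=\frac{\det(\alpha W_{\sR}^\top\Sigma^{-1}W_{\sR})}{\det(I+\alpha W^\top\Sigma^{-1}W)} .
\end{equation}
The empty determinant is $1$. For separable costs, Jacobi's identity for complementary minors shows that the retained set $\sS$ has probability proportional to
\[
\det(\Sigma_{\sS\sS})\Big/\prod_{i\in\sS}\alpha k_i .
\]
The lottery thus favors features that are hard to manipulate and far from collinear. Like ridge regression, it has one tuning parameter.

\section{Theoretical Results}
\label{sec:theory}

Section~\ref{sec:lower} bounds the error of every predictor from below. Section~\ref{sec:upper} matches that bound with the lottery, and Section~\ref{sec:published} treats a single published model. Complete proofs are in the appendices.

\subsection{Lower bound for every predictor}
\label{sec:lower}

Suppose $X$ has a density $p$ with $\sqrt p$ in the Sobolev space $H^1(\R^d)$. Define its Fisher information matrix and standardized Fisher information by
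\[
\cI:=4\int\nabla\sqrt p\,(\nabla\sqrt p)^\top dx,\qquad J:=\lambda_{\max}(\Sigma^{1/2}\cI\,\Sigma^{1/2}).
\]
This quantity need not grow with $d$. It is $1$ for every Gaussian and $\pi^2/9$ for every invertible linear image of independent logistic variables. It is at most $c$ if $X$ contains independent additive Gaussian noise with covariance at least $\Sigma/c$.

\begin{theorem}[Lower bound on the minimax error]
\label{thm:lower}
Every predictor $F$ satisfies
\[
\Ewc(F)\ \ge\ \frac{\Gamma}{4+J}.
\]
Moreover, some affine rule has worst-case excess error at most $(1+J)\cM$.
\end{theorem}

\begin{proof}[Proof sketch.]
Follow the organizations $K'=tK$ from $t=0$ to $t=1$. If $F$ is accurate for all of them, then the optimal payoff of each is close to $\theta^{*\top}x$. A slightly more able organization can take a small step in any direction and then copy a less able one. Because the Fisher information is finite, the predictor cannot detect this step. Hence the average payoff rises with $t$ almost as fast as under a linear rule. The two extreme organizations then receive different average payments, and these cannot both be right.
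\end{proof}

\begin{remark}
Some smoothness is necessary. If $X$ takes finitely many values and $K$ is small, then penalizing impossible reports gives $\cM=0$. No smoothness is needed for a comparison with affine rules, whose worst-case error is at least $P(\theta)+q(\theta)^2/4\ge\Gamma/4$.
\end{remark}

\subsection{Upper bound for the lottery}
\label{sec:upper}

\begin{theorem}[A lottery over least squares fits]
\label{thm:lottery}
For every $\Sigma$, $\theta^*$, $K$ and choice of channels,
\[
\Err(F_{\bar\alpha};K)\le3\,\Gamma\qquad\text{and}\qquad \Ewc(F_{\bar\alpha})\le4\,\Gamma .
\]
\end{theorem}

\begin{proof}[Proof sketch.]
The mean of $\theta(\sR)$ is exactly $\bar\theta$, so organizations behave as if the optimal rule had been published. What remains is the noise of the draw. The coefficients of an individual fit can be very large. But the manipulation is chosen before the draw, so only their variance in that one direction matters. Lemma~\ref{lem:moments} bounds this variance with no dependence on the dimension.
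\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:lottery} together give our main result.

\begin{corollary}[Coarse levers are nearly minimax]
\label{cor:main}
We have $\Ewc(F_{\bar\alpha})\le4(4+J)\,\cM$. In particular, for Gaussian features and separable costs, least squares on a random feature set is within a factor $20$ of the best predictor of any kind.
\end{corollary}

\begin{remark}
\label{rem:intercept}
If each fit may also carry an intercept, the factor improves to $4(1+J)$, which is $8$ for Gaussian features (Appendix~\ref{app:lottery}). In the other direction, no lottery over least squares fits can replace the $3$ in Theorem~\ref{thm:lottery} by $2$. For $d=1$ and $\Sigma=K=\theta^*=1$, keeping the feature with probability $\pi$ gives error $1-\pi+\pi^3>0.61$, while $\Gamma\le\cE(0.6)<0.29$.
\end{remark}

\subsection{The price of publishing a single model}
\label{sec:published}

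If the model must be announced in advance, the organization responds to its actual coefficients. The price is then governed by the \emph{redundancy}
\[
\beta:=\max_{\sR:\,L(\sR)>0}\ \frac{\sum_{e\in\sR}\big(L(\sR)-L(\sR\setminus\{e\})\big)}{L(\sR)} .
\]
For feature selection, the numerator adds up the gains from restoring each omitted feature alone, and the denominator is the gain from restoring all of them. So $\beta$ counts how many times the same missing signal is on offer. It does not depend on the weights $k_e$.

Always $1\le\beta\le d$. For separable costs, $\beta$ is also at most the condition number of the correlation matrix of $X$ (Lemma~\ref{lem:beta}).

\begin{theorem}[Price of a published model]
\label{thm:published}
\leavevmode
\begin{enumerate}[(a),nosep]
\item For every instance, some $\sR$ satisfies
\[
\cE(\theta(\sR))\le\rho^2\,\Gamma<(\beta^2+4)\,\Gamma,\qquad\text{where }\rho:=\tfrac12\big(\beta+\sqrt{\beta^2+8}\big).
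\]
\item For every integer $n\ge1$ and every $\eps>0$, there is an instance with $n+1$ Gaussian features, separable costs and $\beta\le n$ in which $\cC\ge(n^2-\eps)\,\Gamma$.
\end{enumerate}
Hence the supremum of $\cC/\Gamma$ over separable instances with $\beta\le n$ lies in $[n^2,\,n^2+4]$.
\end{theorem}

\begin{proof}[Proof sketch.]
For (a), an exact identity equates the expectation of $\alpha q(\theta(\sR))$ under the lottery with the expected numerator of $\beta$. Some draw therefore has both small $L$ and small $q$. For (b), take $n$ near-duplicate features. The optimal rule gives each the weight $1/n$, so that $q\approx1/n$. Least squares on one of them has $q\approx1$, and least squares on several fits their tiny differences with huge coefficients. One further feature, very predictive and hard to manipulate, forces $\lambda$ to be negligible.
\end{proof}

By Theorem~\ref{thm:lower}, the model in (a) is within a factor $(\beta^2+4)(4+J)$ of every predictor. Since $\cM\le\Gamma$, part (b) shows that the order $\beta^2$ is tight for this comparison too.

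\begin{example}[Uncorrelated features]
If $\Sigma$ and $K$ are diagonal, then $\beta=1$ and $\cC\le4\Gamma$, however unequal the costs. Theorem~2 of \citet{kaur2026} gives no finite ratio in this class. Take $\Sigma=I_2$, $\theta^*=(t,1)$ and $K=\diag(t^{-3},t^{-1})$ with $t\ge2$, so that $\Gamma\le4/t^2$. Every proper subset has predictive loss at least $1$, and their heterogeneity term on the full set is at least $(t-1/t)^2$.
\end{example}

\begin{example}[The levers must match the channels]
\label{ex:match}
Let $\Sigma=I_2$, $\theta^*=(1,0)$ and $K=ww^\top+\delta I$ with $w=(1,1/\delta)$. The rule $(1,-\delta)$ shows that $\Gamma=O(\delta^2)$ as $\delta\to0$. Every $\theta^{\OR}(\sS,\lambda)$ has the form $(t,0)$, so its error is at least $(1-t)^2+t^4\ge1/16$. By Jensen's inequality the same holds for lotteries over these fits. Dropping features alone therefore cannot handle every $K$.

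It does handle nearly separable costs. If $D/\kappa\preceq K\preceq D$ with $D$ diagonal, then applying our bounds on $\Ewc$ and $\cE$ to $D$ loses a further factor of at most $\kappa^2$.
\end{example}

\section{Policy Implications}
\label{sec:implications}

\paragraph{A redesign has bounded value when costs are uncertain.}
The irreducible gap appears to come from a missing intercept. Theorem~\ref{thm:lower} shows that a constant fraction of it remains under any predictor, once honest and manipulating organizations must be paid by the same rule. With smooth features, a larger improvement needs something other than a new formula, such as audits that lower $K$ or information about each organization.

\paragraph{Redundancy can be checked before costs are estimated.}
Ridge regression attains $\Gamma$ when costs are isotropic \citep{kaur2026}. Theorem~\ref{thm:published} covers the complementary case of arbitrary separable costs and low redundancy. A large ratio $\cC/\Gamma$ thus requires both heterogeneous costs and redundant features, and the second condition depends only on unmanipulated data.

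\paragraph{Randomization helps in the worst case, and ridge barely does.}
Part (a) of Theorem~\ref{thm:published} uses no regularization, and part (b) allows any amount. So ridge lowers the worst-case ratio by at most an additive $4$, although it can help greatly on particular instances. Drawing the feature set after reporting lowers the ratio from about $\beta^2$ to at most $3$. An institution that is free to publish $\bar\theta$ should do so. The lottery is for one whose deployed model must be a standard least squares fit.

\section{Computing a Good Subset}
\label{sec:algorithm}

The distribution \eqref{eq:lottery} is a determinantal point process and can be sampled in polynomial time \citep{kulesza2012}. This gives a simple procedure for choosing a published model.

\begin{algorithm}[h]
\caption{Choosing a published model by determinantal sampling}
\label{alg:main}
\begin{algorithmic}[1]
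\Require Accuracy $\eta\in(0,1]$ and failure probability $\delta\in(0,1)$.
\State By approximately minimizing the convex function $\cE$, find $\alpha\in[2\sqrt\Gamma,\,2(1+\eta)\sqrt\Gamma]$.
\State Draw $\lceil(2/\eta)\log(1/\delta)\rceil$ independent sets from $\Pr_\alpha$.
\Ensure The drawn set $\widehat\sR$ with the smallest value of $\cE(\theta(\widehat\sR))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximability of the design problem]
\label{thm:compute}
\leavevmode
\begin{enumerate}[(a),nosep]
\item Algorithm~\ref{alg:main} runs in time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$. With probability at least $1-\delta$,
\[
\cE(\theta(\widehat\sR))\le(1+\eta)^4(\beta^2+4)\,\Gamma\le(1+\eta)^4(d^2+4)\,\cC .
\]
\item For every fixed $\eps\in(0,1)$, it is NP-hard to approximate $\cC$ within a factor $(1-\eps)d^2$, even for separable costs.
\item It remains NP-hard within a factor $d^{2-\eps}$ when the condition numbers of $\Sigma$ and $K$ are bounded by a polynomial in $d$.
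\end{enumerate}
\end{theorem}

Taking $\eta=1/d$ shows that the approximation threshold for separable costs is $(1+o(1))d^2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hardness applies to the budgeted problem of \citet{kaur2026} by setting the budget to $d$.

\section{Robustness beyond Quadratic Costs}
\label{sec:robust}

Theorem~\ref{thm:lottery} already covers any population of organizations whose matrices lie in $\cK$ and are independent of the individuals they serve. In practice, costs may also include fixed fees, allow only upward changes, or depend on the individual. The same lottery handles these cases.

Suppose only that doing nothing is free and that every action $a$ costs at least $\frac12a^\top Ha$. An organization that faces mean coefficients $\theta$, and does no worse than reporting honestly, must then satisfy
\begin{equation}
\label{eq:ir}
\theta^\top a\ \ge\ \tfrac12a^\top Ha .
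\end{equation}

\begin{proposition}[Arbitrary costs above a quadratic bound]
\label{prop:general}
Let $a$ be a random action that may depend on $X$ in any way.
\begin{enumerate}[(a),nosep]
\item If $a$ satisfies \eqref{eq:ir} for $\bar\theta$, and $\sR\sim\Pr_{\bar\alpha}$ is independent of $(X,a)$, then
\[
\E[(\theta(\sR)^\top(X+a)-\theta^{*\top}X)^2]\le18\,\Gamma .
\]
\item If $a$ satisfies \eqref{eq:ir} for a published $\theta$, then $\E[(\theta^\top(X+a)-\theta^{*\top}X)^2]\le5\,\cE(\theta)$.
\end{enumerate}
\end{proposition}

This class of costs contains every $C_{K'}$ with $K'\in\cK$, so Theorem~\ref{thm:lower} still applies. The lottery is therefore minimax over the larger class up to the factor $18(4+J)$.

\section{Discussion}
\label{sec:discussion}

Under uncertain costs and with smooth features, the single quantity $\Gamma$ determines the best achievable error up to a constant. Least squares on a random feature set attains that order. A published feature set attains it up to the square of the redundancy, and this factor cannot be improved.

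The constants $3$, $4$ and $4+J$ are not claimed to be optimal. The results are at the population level. The lottery assumes risk-neutral organizations and a credible draw after reporting. The lower bound concerns rules that score each report separately, so it does not cover audits of an organization's whole distribution of reports. It also uses the fact that $\cK$ ranges from honest organizations up to a largest element. Narrower or less structured uncertainty sets, and estimation from finite samples, remain open.

\appendix

\section{Theoretical Details and Proofs for Section~\ref{sec:model}}

\subsection{Generalized ridge}

For $\alpha>0$, define
\[
\theta_\alpha:=(\Sigma+\alpha K)^{-1}\Sigma\theta^*,\qquad
V_\alpha:=\min_\theta\{P(\theta)+\alpha q(\theta)\}=P(\theta_\alpha)+\alpha q(\theta_\alpha)=\theta^{*\top}\Sigma(\theta^*-\theta_\alpha).
\]
The normal equation is $\alpha K\theta_\alpha=\Sigma(\theta^*-\theta_\alpha)$. It shows that the action $v=K\theta_\alpha$ satisfies
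\begin{equation}
\label{eq:v}
v^\top Hv=q(\theta_\alpha),\qquad v^\top\Sigma^{-1}v=\frac{P(\theta_\alpha)}{\alpha^2},\qquad \theta^{*\top}v=q(\theta_\alpha)+\frac{P(\theta_\alpha)}{\alpha}.
\end{equation}
For $c>0$, let $\Gamma_c:=\min_\theta\{P(\theta)+c^2q(\theta)^2\}$, so that $\Gamma_1=\Gamma$. The objective is strongly convex, and its minimizer is nonzero because $\theta^*\ne0$. As \citet{kaur2026} observe for $c=1$, the first-order condition says that the minimizer is $\theta_\alpha$ for an $\alpha>0$ with
\begin{equation}
\label{eq:foc}
\alpha=2c^2q(\theta_\alpha).
\end{equation}
In particular, $\bar\theta=\theta_{\bar\alpha}$.

\subsection{Moments of the lottery}

Part (i) of the next lemma is the known averaging formula. Part (ii) controls a lottery, and part (iii) controls a published model.

\begin{lemma}[Moments of the lottery]
\label{lem:moments}
If $\sR\sim\Pr_\alpha$, then
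\begin{enumerate}[(i),nosep]
\item $\E[\theta(\sR)]=\theta_\alpha$ and $\E[L(\sR)]=V_\alpha$;
\item $\Cov(\theta(\sR))\preceq V_\alpha(\Sigma+\alpha K)^{-1}\preceq(V_\alpha/\alpha)H$;
\item $\alpha\,\E[q(\theta(\sR))]=\E\sum_{e\in\sR}\big(L(\sR)-L(\sR\setminus\{e\})\big)\le\beta V_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y:=\Sigma^{1/2}\theta^*$, and let $U:=\sqrt\alpha\,\Sigma^{-1/2}W$ have columns $u_e$. Let $\Pi_\sR$ be the orthogonal projection onto $\{u_e:e\in\sR\}^\perp$. Then
\[
\Sigma^{1/2}\theta(\sR)=\Pi_\sR y,\qquad L(\sR)=y^\top(I-\Pi_\sR)y,\qquad \Pr\nolimits_\alpha(\sR)=\frac{\det(U_\sR^\top U_\sR)}{\det(I+U^\top U)}.
\]
Put $\bar\Pi:=(I+UU^\top)^{-1}=\Sigma^{1/2}(\Sigma+\alpha K)^{-1}\Sigma^{1/2}$.

For any matrix $Z$ with $d$ rows, $\det(U_\sR^\top U_\sR)\det(Z^\top\Pi_\sR Z)$ is the Gram determinant of $[\,U_\sR\ Z\,]$. By expansion in principal minors and then a Schur complement, the sum of these Gram determinants over $\sR$ is
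\[
\det\begin{pmatrix}I+U^\top U&U^\top Z\\ Z^\top U&Z^\top Z\end{pmatrix}=\det(I+U^\top U)\det(Z^\top\bar\Pi Z).
\]
Therefore
\begin{equation}
\label{eq:minors}
\E\det(Z^\top\Pi_\sR Z)=\det(Z^\top\bar\Pi Z).
\end{equation}

(i) Taking $Z$ to be a single column gives $\E[\Pi_\sR]=\bar\Pi$. It remains to note that $\bar\Pi y=\Sigma^{1/2}\theta_\alpha$ and $y^\top(I-\bar\Pi)y=V_\alpha$.

(ii) Take $Z=[\,z\ y\,]$ in \eqref{eq:minors} and rearrange. Since $y^\top\Pi_\sR y\le\|y\|^2$,
\[
\Var(z^\top\Pi_\sR y)=\E\big[(z^\top\Pi_\sR z)(y^\top\Pi_\sR y)\big]-(z^\top\bar\Pi z)(y^\top\bar\Pi y)
\le(z^\top\bar\Pi z)\big(\|y\|^2-y^\top\bar\Pi y\big).
\]
For $z=\Sigma^{-1/2}a$, this reads $\Var(a^\top\theta(\sR))\le V_\alpha\,a^\top(\Sigma+\alpha K)^{-1}a$.

(iii) We have $\alpha q(\theta(\sR))=\sum_{e\notin\sR}(u_e^\top\Pi_\sR y)^2$. For $e\notin\sR$,
\[
\Pr\nolimits_\alpha(\sR\cup\{e\})=\Pr\nolimits_\alpha(\sR)\,\|\Pi_\sR u_e\|^2,\qquad
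\|\Pi_\sR u_e\|^2\big(L(\sR\cup\{e\})-L(\sR)\big)=(u_e^\top\Pi_\sR y)^2 .
\]
Both identities also hold when $\Pi_\sR u_e=0$. Hence
\[
\Pr\nolimits_\alpha(\sR)\,(u_e^\top\Pi_\sR y)^2=\Pr\nolimits_\alpha(\sR\cup\{e\})\big(L(\sR\cup\{e\})-L(\sR)\big).
\]
Summing over all pairs with $e\notin\sR$ gives the equality. The inequality follows from (i) and the definition of $\beta$, since sets with $L(\sR)=0$ contribute zero.
\end{proof}

\section{Theoretical Details and Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\ell(x):=\theta^{*\top}x$, $\|a\|_H^2:=a^\top Ha$ and $\|g\|_X^2:=\E[g(X)^2]$. The proof interpolates along the Hopf--Lax semigroup, a device familiar from \citet{bobkov2001}.

\begin{lemma}[Accuracy limits the gain from every action]
\label{lem:gain}
If $\Ewc(F)=\eps^2<\infty$ with $\eps\ge0$, then for every $v\in\R^d$,
\[
\theta^{*\top}v-\tfrac12\|v\|_H^2\ \le\ \eps\big(1+\sqrt{v^\top\cI v}\big).
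\]
\end{lemma}

\begin{proof}
For $t\in(0,1]$, let $a_t:=a_{tK}$, and define the expected payment and the payoff by
\[
g_t(x):=f(x+a_t(x)),\qquad u_t(x):=g_t(x)-\frac{\|a_t(x)\|_H^2}{2t}.
\]
Set $a_0=0$ and $g_0=u_0=f$. Jensen's inequality over the seed gives $\|g_t-\ell\|_X\le\eps$ for all $t\in[0,1]$.

\emph{Step 1: payoffs are close to $\ell$.} For $t\in[0,1]$ we have $t\,u_t(x)=\max_a\{tf(x+a)-\frac12\|a\|_H^2\}$, attained at $a_t(x)$. Using the optimal action at one value of $t$ as a candidate at another gives, pointwise,
\begin{equation}
\label{eq:envelope}
(t'-t)\,g_t\ \le\ t'u_{t'}-t\,u_t\ \le\ (t'-t)\,g_{t'},\qquad 0\le t<t'\le1 .
\end{equation}
Summing over a uniform partition of $[0,t]$ yields
\[
0\le\frac1n\sum_{j=1}^n g_{jt/n}-u_t\le\frac{g_t-g_0}{n}.
\]
So $u_t$ is a pointwise limit of averages of the $g_s$. The triangle inequality and Fatou's lemma give $\|u_t-\ell\|_X\le\eps$. Put $b_t:=u_t-\ell$ and $\mu_t:=\E[b_t(X)]$.

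\emph{Step 2: the average payoff grows.} Let $h>0$ and $0\le t\le1-h$. By convexity, $\|hv+a\|_H^2/(t+h)\le h\|v\|_H^2+\|a\|_H^2/t$ for $t>0$. Organization $t+h$ can play $hv+a_t(x+hv)$. Hence, for $t=0$ as well,
\[
b_{t+h}(x)\ \ge\ b_t(x+hv)+h\Delta,\qquad \Delta:=\theta^{*\top}v-\tfrac12\|v\|_H^2 .
\]
Let $s:=\sqrt p$, $s_h:=s(\cdot+hv)$ and $\delta_h:=\|s_h-s\|_{L^2(dx)}$. Since $s\in H^1$,
\[
\delta_h\le h\,\|v^\top\nabla s\|_{L^2(dx)}=\tfrac h2\sqrt{v^\top\cI v}.
\]
Multiply the inequality for $b_{t+h}$ by $s\,s_h$ and integrate. We have $\int s\,s_h=1-\delta_h^2/2$, and Cauchy--Schwarz gives
\begin{align*}
\int b_{t+h}\,s\,s_h&=\mu_{t+h}+\int(b_{t+h}s)(s_h-s)\ \le\ \mu_{t+h}+\eps\delta_h,\\
\int b_t(\cdot+hv)\,s\,s_h&=\mu_t+\int\big(b_t(\cdot+hv)s_h\big)(s-s_h)\ \ge\ \mu_t-\eps\delta_h .
\end{align*}
Therefore
\begin{equation}
\label{eq:growth}
\mu_{t+h}-\mu_t\ \ge\ h\,r_h,\qquad r_h:=\Delta\,(1-\delta_h^2/2)-\eps\sqrt{v^\top\cI v}.
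\end{equation}

\emph{Step 3: compare the two extremes.} Take $h=1/n$. By \eqref{eq:envelope}, $g_1\ge u_{1-h}+(u_1-u_{1-h})/h$. Subtract $\ell$, take expectations and apply \eqref{eq:growth} repeatedly:
\[
\eps\ \ge\ \E[(g_1-\ell)(X)]\ \ge\ \mu_{1-h}+r_h\ \ge\ \mu_0+(2-h)r_h\ \ge\ -\eps+(2-h)r_h .
\]
Letting $n\to\infty$ gives $\Delta-\eps\sqrt{v^\top\cI v}\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\eps^2:=\Ewc(F)<\infty$. Fix $c>0$, take $\alpha$ from \eqref{eq:foc}, and abbreviate $P=P(\theta_\alpha)$ and $q=q(\theta_\alpha)$. Let $v=K\theta_\alpha$. By \eqref{eq:v} and $\cI\preceq J\Sigma^{-1}$,
\[
\theta^{*\top}v-\tfrac12\|v\|_H^2=\frac q2+\frac P\alpha=\frac{\Gamma_c}{\alpha},\qquad v^\top\cI v\le\frac{JP}{\alpha^2}.
\]
Lemma~\ref{lem:gain} and Cauchy--Schwarz now give
\[
\Gamma_c\le\eps\big(2c\cdot cq+\sqrt J\sqrt P\big)\le\eps\sqrt{4c^2+J}\,\sqrt{\Gamma_c}.
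\]
Thus
\begin{equation}
\label{eq:gammac}
\Gamma_c\le(4c^2+J)\,\Ewc(F).
\end{equation}
The first claim is the case $c=1$. For the second, the affine rule $\theta^\top x-q(\theta)/2$ has worst-case error $P(\theta)+q(\theta)^2/4$, because $\theta^\top K'\theta$ ranges over $[0,q(\theta)]$. The best such rule has error $\Gamma_{1/2}\le(1+J)\cM$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lottery} and Remark~\ref{rem:intercept}}
\label{app:lottery}

Abbreviate $P=P(\theta_\alpha)$, $q=q(\theta_\alpha)$ and $V=V_\alpha=P+\alpha q$. Since $X$ is centered and independent of $\sR$, Lemma~\ref{lem:moments}(i) gives, for every fixed $v$,
\begin{equation}
\label{eq:risk}
\E\big[(\theta(\sR)^\top(X+v)-\theta^{*\top}X)^2\big]=V+(\theta_\alpha^\top v)^2+\Var(\theta(\sR)^\top v).
\end{equation}
The mean coefficient vector is $\theta_\alpha$, so organization $K'$ plays $K'\theta_\alpha$. First take $\alpha=\bar\alpha=2q$. Then $\Gamma=P+q^2$ and $V=P+2q^2$.

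\paragraph{Known costs.}
Let $v=K\theta_\alpha$. By Lemma~\ref{lem:moments}(i), $\E\|\Sigma^{1/2}(\theta(\sR)-\theta_\alpha)\|^2=V-P=\alpha q$. Cauchy--Schwarz and \eqref{eq:v} give
\[
\Var(\theta(\sR)^\top v)\le\alpha q\cdot v^\top\Sigma^{-1}v=P/2 .
\]
So \eqref{eq:risk} is at most $\frac32P+3q^2\le3\Gamma$.

\paragraph{Unknown costs.}
Let $v=K'\theta_\alpha$ with $K'\in\cK$. The matrix $K^{-1/2}K'K^{-1/2}$ has spectrum in $[0,1]$, so $0\le\theta_\alpha^\top v\le q$ and $v^\top Hv\le q$. Lemma~\ref{lem:moments}(ii) bounds the variance by $Vq/\alpha=V/2$. So \eqref{eq:risk} is at most $\frac32V+q^2=\frac32P+4q^2\le4\Gamma$.

\paragraph{With an intercept.}
Now take $\alpha$ from \eqref{eq:foc} with $c=1/2$. Then $\alpha=q/2$, $V=P+q^2/2$ and $\Gamma_{1/2}=P+q^2/4$. Predict $\theta(\sR)^\top(x-K\theta_\alpha/2)$. The error is \eqref{eq:risk} with $v=(K'-K/2)\theta_\alpha$, for which $|\theta_\alpha^\top v|\le q/2$ and $v^\top Hv\le q/4$. By Lemma~\ref{lem:moments}(ii), the error is at most
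\[
\tfrac32V+\tfrac14q^2=\tfrac32P+q^2\le4\Gamma_{1/2}.
\]
By \eqref{eq:gammac}, this is at most $4(1+J)\cM$. \qed

\subsection{Bounds on the redundancy}

\begin{lemma}
\label{lem:beta}
We have $1\le\beta\le d$. For separable costs, $\beta$ is at most the condition number of the correlation matrix of $X$.
\end{lemma}

\begin{proof}
The $w_e$ span $\R^d$, so some singleton has positive loss, and $\beta\ge1$. Each term $L(\sR)-L(\sR\setminus\{e\})$ is at most $L(\sR)$. It vanishes unless $w_e$ lies outside the span of the other vectors indexed by $\sR$. The vectors with this property are linearly independent, so $\beta\le d$.

For separable costs, rescaling the features does not change $L$, so we may assume that $\Sigma$ is the correlation matrix. The residuals of $X_\sR$ after regression on the retained features have covariance $D:=((\Sigma^{-1})_{\sR\sR})^{-1}$, whose spectrum lies in $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$. With $z:=\theta^*_\sR$, we have $L(\sR)=z^\top Dz$ and $L(\sR)-L(\sR\setminus\{i\})=(Dz)_i^2/D_{ii}$. Finally,
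\[
\sum_{i\in\sR}\frac{(Dz)_i^2}{D_{ii}}\le\frac{z^\top D^2z}{\lambda_{\min}(\Sigma)}\le\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}\,L(\sR).\qedhere
\]
\end{proof}

\subsection{A family of hard instances}

One construction gives both Theorem~\ref{thm:published}(b) and the hardness results. Let $n\ge1$ and $N\ge0$, and let
\[
\varphi_j(z)=\gamma_{j0}+\sum_{i=1}^N\gamma_{ji}z_i,\qquad j\in[n],
\]
have integer coefficients of absolute value at most $A$, where $A\ge1$. Let $\nu$ be the largest number of the $\varphi_j$ that take a common value at a single point $z\in\{0,1\}^N$.

\begin{lemma}[Encoding agreement]
\label{lem:gadget}
Let $d=n+2N+1$, and let $Q\ge10\,dA$ be an integer. In time polynomial in $d$ and $\log Q$, one can construct a rational instance with $d$ features and separable costs such that
\[
\cC=\nu^{-2}+O(1/Q),\qquad \Gamma\le n^{-2}+O(1/Q).
\]
The implied constants are absolute, and $\Sigma$ and $K$ have condition number at most $Q^{23}$.
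\end{lemma}

\begin{proof}
\emph{Construction.} The \emph{main} features are indexed by $j\in[n]$ and by pairs $(i,b)\in[N]\times\{0,1\}$. Define a matrix $B$ with rows $0,\dots,N$ and one column per main feature, and vectors $c$ and $y$, by
\[
B_j=\mathbf e_0+Q^{-3}\sum_{i=1}^N\gamma_{ji}\mathbf e_i,\quad c_j=-Q^{-3}\gamma_{j0},\qquad
B_{(i,b)}=\mathbf e_i,\quad c_{(i,b)}=b,\qquad y=\mathbf e_0+Q^{-1}\sum_{i=1}^N\mathbf e_i .
\]
Then $\|c\|^2\le Q$ and $\|B\|_{\mathrm{op}}^2\le Q$. For $\xi=(\xi_0,\dots,\xi_N)$,
\begin{equation}
\label{eq:dual}
B_j^\top\xi-c_j=\xi_0+Q^{-3}\varphi_j(\xi_1,\dots,\xi_N),\qquad B_{(i,b)}^\top\xi-c_{(i,b)}=\xi_i-b .
\end{equation}
Let
\[
G(\vartheta):=Q^4\|B\vartheta-y\|^2+Q^{-10}\|\vartheta-Q^4c\|^2 .
\]
Give the main features covariance $Q^4B^\top B+Q^{-10}I$, true coefficients $\argmin G$, and inverse-cost matrix $I$. Add an uncorrelated feature $\star$ with variance $1$, true coefficient $Q^{11}$ and $k_\star=Q^{-23}$. The claims on running time and conditioning are immediate. For $\theta=(\vartheta,\theta_\star)$,
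\[
\cE(\theta)=G(\vartheta)-\min G+(\theta_\star-Q^{11})^2+\big(\|\vartheta\|^2+Q^{-23}\theta_\star^2\big)^2 .
\]

\emph{Test vectors.} Fix a nonempty $\sT\subseteq[n]$ and $z\in\{0,1\}^N$, and let $\sS_{\sT,z}:=\sT\cup\{(i,z_i):i\in[N]\}$. For $y'$ with $\|y'-y\|_\infty\le Q^{-10}$, define $\vartheta[y']$, supported on $\sS_{\sT,z}$, by
\[
\vartheta_j=y_0'/|\sT|\quad(j\in\sT),\qquad \vartheta_{(i,z_i)}=y_i'-Q^{-3}\sum_{j\in\sT}\gamma_{ji}\vartheta_j .
\]
Then $B\vartheta[y']=y'$ and $|\vartheta_{(i,z_i)}|\le2/Q$. Hence
\[
\|\vartheta[y']\|^2=1/|\sT|+O(1/Q),\qquad G(\vartheta[y])\le2Q^{-10}(2+Q^9)\le3/Q .
\]
In particular $0\le\min G\le3/Q$. Taking $\sT=[n]$ and $\theta=(\vartheta[y],Q^{11})$ proves the bound on $\Gamma$.

\emph{Upper bound on $\cC$.} Choose $z$, a value $s$ and a set $\sT$ of size $\nu$ with $\varphi_j(z)=s$ for $j\in\sT$. Put $\xi=(-Q^{-3}s,z)$, so that $\|\xi\|_\infty\le1$. By \eqref{eq:dual}, $c^\top\vartheta=\xi^\top B\vartheta$ for every $\vartheta$ supported on $\sS_{\sT,z}$. For such $\vartheta$, completing the square gives
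\[
G(\vartheta)=Q^4\|B\vartheta-y'\|^2+Q^{-10}\|\vartheta\|^2+\text{constant},\qquad y':=y+Q^{-10}\xi .
\]
The least squares fit on $\sS_{\sT,z}\cup\{\star\}$ is $(\widehat\vartheta,Q^{11})$, where $\widehat\vartheta$ minimizes $G$ over these vectors. Comparison with $\vartheta[y']$ gives $\|\widehat\vartheta\|^2\le1/\nu+O(1/Q)$. Comparison with $\vartheta[y]$ gives $G(\widehat\vartheta)\le3/Q$. So $\cC\le\nu^{-2}+O(1/Q)$.

\emph{Lower bound on $\cC$.} Let $\theta=(\vartheta,\theta_\star)=\theta^{\OR}(\sS,\lambda)$. Since $\nu\ge1$, we may assume $\cE(\theta)\le1$. Then $\star\in\sS$ and $Q^{11}\lambda/(1+\lambda)\le1$, so $\lambda\le Q^{-10}$. Also $\|\vartheta\|\le1$ and $G(\vartheta)\le2$, so $\|B\vartheta-y\|\le2Q^{-2}$.

For each $i\in[N]$, row $i$ of this last bound gives
\[
|\vartheta_{(i,0)}+\vartheta_{(i,1)}|\ge Q^{-1}-nAQ^{-3}-2Q^{-2}>0 .
\]
We can therefore choose $z_i\in\{0,1\}$ with $(i,z_i)\in\sS$. Put $\xi:=Q^{10}(B\vartheta-y)$. For every main feature $e\in\sS$, the ridge normal equation reads
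\[
B_e^\top\xi-c_e=-(Q^{-4}+Q^6\lambda)\,\vartheta_e,
\]
and the right side is at most $2Q^{-4}$ in absolute value. By \eqref{eq:dual}, $|\xi_i-z_i|\le2Q^{-4}$ for all $i\in[N]$, and so
\[
|\varphi_j(z)+Q^3\xi_0|\le2Q^{-1}+2NAQ^{-4}<\tfrac12\qquad\text{for all }j\in\sS\cap[n].
\]
These integers $\varphi_j(z)$ are therefore equal, which forces $|\sS\cap[n]|\le\nu$. Row $0$ gives $\sum_{j\in[n]}\vartheta_j\ge1-2Q^{-2}$. By Cauchy--Schwarz, $\|\vartheta\|^2\ge(1-2Q^{-2})^2/\nu$. Thus $\cE(\theta)\ge\|\vartheta\|^4\ge\nu^{-2}-O(1/Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:published}}

(a) We allow a slack $\eta\ge0$ for later use. Let $\alpha\in[2\sqrt\Gamma,\,2(1+\eta)\sqrt\Gamma]$. Evaluating the ridge objective at $\bar\theta$ gives
\[
V_\alpha\le(1+\eta)\big(P(\bar\theta)+2\sqrt\Gamma\,q(\bar\theta)\big)\le(1+\eta)\big(P(\bar\theta)+q(\bar\theta)^2+\Gamma\big)=2(1+\eta)\Gamma .
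\]
By Lemma~\ref{lem:moments}, $\E[L(\sR)]\le2(1+\eta)\Gamma$ and $\E[q(\theta(\sR))]\le(1+\eta)\beta\sqrt\Gamma$. Since $\rho^2=\beta\rho+2$,
\begin{equation}
\label{eq:potential}
\Phi(\sR):=\frac{L(\sR)}{\rho^2\Gamma}+\frac{q(\theta(\sR))}{\rho\sqrt\Gamma}
\qquad\text{satisfies}\qquad \E[\Phi(\sR)]\le1+\eta .
\end{equation}
If $x,x'\ge0$, $\tau\ge1$ and $x+x'\le\tau$, then $x+x'^2\le\tau^2$. Hence
\begin{equation}
\label{eq:convert}
\cE(\theta(\sR))\le\max\{1,\Phi(\sR)\}^2\,\rho^2\,\Gamma .
\end{equation}
With $\eta=0$, some $\sR$ has $\Phi(\sR)\le1$. Finally, $\beta=\rho-2/\rho$ gives $\rho^2=\beta^2+4-4/\rho^2<\beta^2+4$.

(b) Apply Lemma~\ref{lem:gadget} with $N=0$ and $\varphi_j=j$, so that $\nu=1$ and $d=n+1$. Take $X$ Gaussian. Then
\[
\frac{\cC}{\Gamma}\ge\frac{1-O(1/Q)}{n^{-2}+O(1/Q)},
\]
which exceeds $n^2-\eps$ for large $Q$. The loss $L(\sR)$ is the sum of a loss from the $n$ main features and a loss from $\star$. The numerator of $\beta$ is at most $n$ times the first plus the second. So $\beta\le n$. \qed

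\section{Theoretical Details and Proofs for Section~\ref{sec:algorithm}}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
(a) Every $\theta$ is at distance at least $\|\theta^*\|/2$ from $0$ or from $\theta^*$. So $\log(1/\Gamma)$ is at most polynomial in the input size, and the ellipsoid method computes $\Gamma$ to the required relative accuracy in polynomial time. Sampling and constrained least squares also take polynomial time.

By \eqref{eq:potential} and Markov's inequality, a draw has $\Phi>(1+\eta)^2$ with probability at most $1/(1+\eta)\le e^{-\eta/2}$. With probability at least $1-\delta$, some draw therefore has $\Phi\le(1+\eta)^2$. Now apply \eqref{eq:convert}, together with $\beta\le d$ and $\Gamma\le\cC$.

(b) We reduce from \textsc{Subset Sum}, which is NP-complete \citep{karp1972}. Given integers $x_1,\dots,x_N$ and $T$, it asks whether $x^\top z=T$ for some $z\in\{0,1\}^N$. Let $n=\lceil12N/\eps\rceil$ and
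\[
\varphi_j(z):=j\,(x^\top z-T).
\]
Then $\nu=n$ if a solution exists, and $\nu=1$ otherwise. Apply Lemma~\ref{lem:gadget} with $Q$ a sufficiently large constant multiple of $dA+\lceil n^2/\eps\rceil$, so that $\log Q$ is polynomial in the input size. The bounds on $\cC$ in the two cases differ by a factor of at least $(1-\eps/2)n^2$. Since $(n/d)^2\ge1-6N/n\ge1-\eps/2$, this factor exceeds $(1-\eps)d^2$.

(c) We reduce from \textsc{Exact Cover}, which is also NP-complete \citep{karp1972}. Given $E\in\{0,1\}^{r\times N}$, it asks whether $Ez=\mathbf 1$ for some $z\in\{0,1\}^N$. Let $\kappa=\lceil8/\eps\rceil$, choose a prime $n$ between $(N+r)^\kappa$ and $2(N+r)^\kappa$, and set
\[
\varphi_j(z):=\sum_{l=1}^r(j^l\bmod n)\big((Ez)_l-1\big),\qquad j\in[n].
\]
If a solution exists, then $\nu=n$. Otherwise, for every $z$, the vector $Ez-\mathbf 1$ is nonzero with entries of absolute value less than $n$. Modulo $n$, the map $j\mapsto\varphi_j(z)$ is then given by a nonconstant polynomial of degree at most $r$. It takes each value at most $r$ times, so $\nu\le r$.

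Here we can take $A=rn$, and $d\le3n$. Apply Lemma~\ref{lem:gadget} with $Q$ a large constant multiple of $n^3$. The condition numbers are polynomial in $d$, and the two cases differ by a factor of at least $n^2/(2r^2)\ge d^2/(18r^2)$. This exceeds $d^{2-\eps}$, because $d^\eps\ge(N+r)^8>18r^2$.
\end{proof}

\section{Theoretical Details and Proofs for Section~\ref{sec:robust}}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Cauchy--Schwarz gives $\theta^\top a\le\sqrt{q(\theta)}\,\|a\|_H$. Combined with \eqref{eq:ir}, this yields
\[
\|a\|_H^2\le4q(\theta),\qquad 0\le\theta^\top a\le2q(\theta).
\]

(a) Let $P=P(\bar\theta)$, $q=q(\bar\theta)$ and $V=V_{\bar\alpha}=P+2q^2\le2\Gamma$. Conditioning on $a$ and applying Lemma~\ref{lem:moments}(i)--(ii),
\[
\E[(\theta(\sR)^\top a)^2]\le4q^2+\frac{V}{2q}\cdot4q=2P+8q^2\le8\Gamma .
\]
Also $\E[((\theta(\sR)-\theta^*)^\top X)^2]=V$. The triangle inequality in $L^2$ bounds the error by $(\sqrt{2\Gamma}+\sqrt{8\Gamma})^2=18\Gamma$.

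(b) The same triangle inequality bounds the error by $(\sqrt{P(\theta)}+2q(\theta))^2\le5\,\cE(\theta)$.
\end{proof}

\end{document}
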